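# Lower Bounds on the Cache Miss Cost of a Single Deep Steal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cole and Ramachandran showed that, with optimal offline replacement, a series-parallel computation incurs at most $2Q+O(Sk)$ cache misses under a general scheduler. Here $Q$ is the sequential cost, $S$ is the number of steals, and $k=M/B$ is the number of blocks in a private cache. Under work stealing, a bound of this form also holds for LRU.

We prove that under general schedulers it fails for *every* deterministic, online, demand-paging policy that is oblivious to block addresses. If such a policy guarantees at most $\rho Q+\beta S$ misses, where $Q$ is its own sequential cost and $\beta\ge k$, then $\rho=\Omega(k/\log\beta)$. One steal suffices to force this. When coherence misses are not counted, the best $\rho$ for LRU is exactly $k+1$, and dropping any one of the four conditions on the policy permits $\rho=2$ with $\beta=O(k\log k)$.

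## 1 Introduction

The cache cost of a multithreaded computation is commonly bounded in two steps: one finds its sequential cost $Q$, and then adds $O(1)$ cache reloads for each steal. For work stealing this is valid both for an ideal cache and for an LRU cache [1, 2].

Cole and Ramachandran [7] extended the method to *general* schedulers. These may perform a *deep* steal, which takes a task from a queue while leaving older tasks behind. Their bound for series-parallel computations is $2Q+O(Sk)$. It suggests that the order in which tasks are stolen affects the caching cost by only a constant factor. The bound, however, assumes a replacement policy that knows the future.

In this paper we ask whether that assumption can be removed, as it can for work stealing. We show that it cannot be removed for LRU, or for any other deterministic online demand-paging policy that treats all addresses alike. We call these policies *standard*. For each of them, a single deep steal can multiply the number of misses by $\Omega(k/\log k)$. Table 1 lists our results.

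| Policy | Condition it lacks | Guarantee $C\le\rho Q+\beta S$ under a general scheduler | Source |
|---|---|---|---|
| Any standard policy | none | needs $\rho=\Omega(k/\log\beta)$, for $\beta\ge k$ | Thm. 2.1 |
| Any standard conservative or marking policy | none | needs $\rho=\Omega(k/\log k)$, for every $\beta$ | Thm. 2.2 |
| LRU | none | $\rho=k+1$ is optimal, with $\beta=O(k)$ | Thm. 2.3 |
| Optimal | online | $\rho=2$, $\beta=O(k)$ | [7] |
| Random | deterministic | $\rho=2$, $\beta=O(k\log k)$, in expectation | Thm. 2.4 |
| Flush-when-full | demand-paging | $\rho=2$, $\beta=O(k)$ | Thm. 2.4 |
| Direct-mapped | address-oblivious | $\rho=2$, $\beta=O(k)$ | Thm. 2.4 |

*Table 1. The parallel cost $C$ and sequential cost $Q$ are measured with the same policy and cache size, in the model of Section 2. Under work stealing, LRU achieves $\rho=1$ and $\beta=O(k)$.*

### 1.1 Related Work

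Blumofe et al. [2] proved the bound $Q+O(Sk)$ for work stealing with LRU caches, and Acar, Blelloch and Blumofe [1] obtained it for a class of "simple" policies. Sharper bounds for particular algorithms under work stealing appear in [6, 8] and, more recently, in Gu, Napier and Sun [9]. Large overheads are known for computations that are not series-parallel, such as those with futures [1, 10, 16]. Our computations are series-parallel.

The closest work is [7]. Section 4.2 of that paper observes that one deep steal can make two processors alternate many times along the sequential order. Our Lemma 3.1 uses the same shape of computation, and our Lemma 3.3 is a version of their partition into task kernels.

In the paging literature, Reineke and Salinger [14] study how the number of misses responds to edits of the request sequence. They show that one edit can cost LRU $k+1$ misses, that no deterministic demand-paging policy has a smaller cost per edit, and that one edit can cost FIFO a factor of $k$. We need to compare a sequence with an arbitrary subsequence, and to obtain a multiplicative gap for every policy in the class. Invariance under renaming of blocks is a usual property of models of fully associative caches; see, e.g., [5, Section 7].

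### 1.2 Overview of Our Results

With one deep steal, a processor can be made to execute any chosen subsequence of the sequential requests. We therefore look for a cheap sequence that has an expensive subsequence. The expensive one is the classical adversarial sequence $c$ of Sleator and Tarjan [15], which uses $k+1$ blocks and always requests an absent block.

The difficulty is to *insert* requests into $c$ so that most of its misses disappear. For LRU, inserted hits can dictate the next eviction. An arbitrary policy may ignore hits, or it may use them to learn $c$ and evict exactly the block that is needed next.

We therefore run the policy on a sequence that reveals nothing about $c$, and record the word $d$ of blocks on which it misses. We then rename the blocks. It suffices to find a renaming under which $d$ is *not* a subsequence of $c$.

Our main technical result, Lemma 4.1, supplies this renaming. Let $d$ be any word over $q$ letters whose length $n\ge q$ is a power of two. The lemma says that a word containing all renamings of $d$ has length $\Omega(qn/\log n)$. The special case in which $d$ lists each letter once is the classical problem of containing all permutations, where the answer is $(1-o(1))q^2$ [11]. We have no control over $d$, and for general $d$ the bound $\Omega(qn)$ is false (Appendix B).

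*Organization of the Paper.* Section 2 gives the model and the theorems. Section 3 proves two facts about general schedulers. Section 4 proves the lower bounds for all standard policies, and Section 5 treats LRU. The remaining upper bounds are in Appendix A.

## 2 Our Main Theorems

Each processor has a private, initially empty cache that holds $k=M/B\ge2$ blocks of an unbounded shared memory. Each node of a computation requests at most one block, and this block does not depend on the schedule. A cache is affected only by its own processor's requests. Thus we do not count coherence misses or the scheduler's bookkeeping. Our lower bounds use only reads, so coherence plays no part in them.

We write $Q$ for the number of misses in the sequential execution, and $C$ for the total number in a parallel execution with $S$ steals. The scheduling rules are those of [7] and are recalled in Section 3. Logarithms are to base 2.

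A *policy* specifies the cache contents after each request. The block just requested must be present, and no other block may enter at that step.

**Definition 2.1 (Standard policy).** A policy is *standard* if it satisfies four conditions.

1. It is *online*: its decisions do not depend on future requests.
2. It is *deterministic*.
3. It is *demand-paging*: a hit evicts nothing, a miss evicts at most one block, and some sequence of $k$ requests fills the empty cache.
4. It is *address-oblivious*: renaming the blocks of a request sequence by a permutation renames the cache contents at every step by the same permutation.

There is no limit on the policy's memory or running time, and it need not be competitive.

**Theorem 2.1.** *Fix a standard policy and a power of two $n>k$. There is a series-parallel computation that reads $k+1$ blocks and has $n\le Q\le 2n$, together with an execution on two processors with one steal, such that*
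$$C\ \ge\ \frac{k}{600\log n}\cdot Q .$$
*Consequently, if the policy guarantees $C\le\rho Q+\beta S$ for all series-parallel computations under general schedulers, where $\beta\ge k$, then*
$$\rho+1\ \ge\ \frac{k}{600\log(2\beta)} .$$

Thus a constant $\rho$ requires a charge of $2^{\Omega(k)}$ misses per steal. For policies that adapt quickly to a new working set, no charge per steal is enough.

**Definition 2.2 (Settling).** For an integer $\lambda\ge k$, a policy is *$\lambda$-settling* if it incurs at most $\lambda$ misses on any contiguous part of a request sequence that involves at most $k$ distinct blocks.

**Theorem 2.2.** *For every $\lambda$-settling standard policy there are series-parallel computations with arbitrarily large $Q$, each having an execution on two processors with one steal in which*
$$C\ \ge\ \frac{k}{600\log(2\lambda)}\cdot Q .$$

For LRU we determine the factor exactly, at every associativity. In an *$a$-way* cache, addresses are partitioned into $k/a$ infinite classes, and each class is served by its own cache of $a$ blocks. The fully associative case is $a=k$.

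**Theorem 2.3.** *With $a$-way LRU caches, every execution of a series-parallel computation under a general scheduler satisfies*
$$C\le(a+1)Q+16Sk .$$
*There are executions with one steal and arbitrarily large $Q$ in which $C\ge(a+1)Q-a(a-1)$.*

Hence, for $16k\le\beta\le k^{O(1)}$, the best $\rho$ achieved by a standard policy lies between $\Omega(k/\log k)$ and $k+1$. Under work stealing it is $1$.

Finally, each condition in Definition 2.1 is needed. Optimal replacement, with ties broken by age, lacks only the first condition, and it satisfies $C\le 2Q+O(Sk)$ by [7, Theorem 2.1]. The next theorem covers the other three.

**Theorem 2.4.** *Every execution of a series-parallel computation under a general scheduler satisfies:*

*(i) $C\le2Q+O(Sk\log k)$ for random replacement, where $C$ and $Q$ are expectations and the schedule is independent of the random choices;*

*(ii) $C\le2Q+O(Sk)$ for flush-when-full;*

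*(iii) $C\le2Q+O(Sk)$ for a direct-mapped cache.*

On a miss with a full cache, random replacement evicts a uniformly chosen block, and flush-when-full evicts every block. A direct-mapped cache is a 1-way cache.

### 2.1 Analysis of Specific Policies

**Common policies.** Theorem 2.1 applies to the fully associative versions of LRU, FIFO, CLOCK, and LFU with ties broken by age. It also applies when the line to be evicted is chosen by a pseudorandom generator with a fixed seed.

**Conservative and marking policies** (see [3])**.** Conservative policies are $k$-settling by definition. Marking policies are $2k$-settling, because a contiguous part with at most $k$ distinct blocks meets at most two phases. So standard policies in either class need $\rho=\Omega(k/\log k)$, whatever $\beta$ is.

**Scope.** Our lower bounds compare caches of equal size. LRU with $2k$ blocks is 2-competitive against optimal replacement with $k$ blocks [15]. Therefore any ideal-cache bound in [7] that changes by only a constant factor when $M$ is halved remains valid for LRU. What fails is the guarantee for arbitrary series-parallel computations. We leave open whether the logarithms in Theorems 2.1 and 2.2 can be removed.

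## 3 General Schedulers

A series-parallel computation is a single node, a series composition $G;G'$, or a parallel composition $G\,\|\,G'$. A parallel composition adds a fork node before its two branches and a join node after them. The *sequential order* executes the left branch first.

A parallel execution obeys the following rules.

- At a fork, the processor places the right branch on its queue and enters the left branch.
- The second arrival at a join executes the join and continues from it.
- The first arrival at a join takes the newest task from its own queue. If that queue is empty, it becomes idle.
- An idle processor may *steal* any task from any queue and begin executing it.

Work stealing is the special case in which only the oldest task of a queue may be stolen.

### 3.1 Splitting a Sequence with One Steal

We write $u\preceq v$ if $u$ is a subsequence of $v$, not necessarily contiguous.

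**Lemma 3.1.** *Let $u_1,v_1,\dots,u_m,v_m$ be request sequences, possibly empty. There is a series-parallel computation whose sequential request sequence is $u_1v_1\cdots u_mv_m$, and an execution with one steal in which one processor requests $u_1\cdots u_m$ and the other requests $v_1\cdots v_m$.*

*Proof.* Let $U_i$ and $V_i$ be chains of nodes that read $u_i$ and $v_i$. An empty sequence is represented by one node that makes no request. Let $G_0$ be a parallel composition that makes no requests and whose right branch is a chain $\tau$. Define
$$G_i=(G_{i-1}\,\|\,U_i)\,;\,V_i .$$
Then $G_m$ has the required sequential request sequence.

Processor $P$ first executes the $m+1$ forks. Its queue now holds $U_m,\dots,U_1,\tau$, from oldest to newest. Processor $P'$ steals $\tau$. While $P'$ executes $\tau$, processor $P$ finishes the left branch of $G_0$ and then executes $U_1,\dots,U_m$, arriving first at every join. Afterwards $P'$ arrives second at every join, and so it executes $V_1,\dots,V_m$. ∎

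No processor needs to be delayed artificially, since $\tau$ can be made as long as we wish. In particular, whenever $c\preceq\sigma$, the sequential execution can be made to request $\sigma$ while one processor in the parallel execution requests exactly $c$.

### 3.2 Partitioning an Execution

This subsection is used only for upper bounds.

**Definition 3.2 (Stint).** A *stint* is the sequence of nodes that a processor executes from the start of the computation, or from a steal, until it next becomes idle or the computation ends.

The scheduling rules preserve the following invariant. Each task on a processor's queue is the right branch of a composition whose left branch contains the processor's current node, and newer tasks belong to more deeply nested compositions. Hence a stint visits its nodes in increasing sequential order. It follows that the nodes of a stint lying in an interval of the sequential order are executed consecutively by its processor.

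Also, a task that is not stolen is begun by the stint that queued it, because a stint does not end while its queue is nonempty.

**Lemma 3.3.** *If $S\ge1$, the sequential order can be partitioned into at most $8S$ intervals, each of which meets at most two stints.*

*Proof.* Consider the binary tree of compositions. Call a subcomputation *clean* if none of its forks has its right branch stolen. By induction, a clean subcomputation is executed entirely by the stint that begins it.

The unclean subcomputations form a subtree containing the root, and this subtree has at most $S$ leaves. Call one of its vertices *special* if it has two unclean children, or if it is a parallel composition whose right branch is stolen. There are fewer than $2S$ special vertices, and every other unclean vertex has exactly one unclean child. So the subtree splits into fewer than $2S$ downward paths $X_1,\dots,X_m$, in each of which only $X_m$ is special.

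To such a path we assign at most four intervals:

- the nodes of $X_1$ that precede the two children of $X_m$;
- the nodes of $X_1$ that follow these children;
- each clean child of $X_m$.

Over all paths, these intervals partition the computation. A clean child meets only one stint.

Let $T$ be the stint that begins $X_1$. For $i<m$, the sibling of $X_{i+1}$ is clean and neither child of $X_i$ is a stolen branch. By induction down the path, $T$ begins every $X_i$ and executes the whole first interval.

Let $T'$ be the stint that executes the last node of $X_m$. We show by induction up the path that the nodes of $X_i$ following $X_{i+1}$, and the last node of $X_i$, belong to $T$ or $T'$. If $X_i$ is a series composition, any nodes following $X_{i+1}$ form a clean child, which is executed by the stint that finishes $X_{i+1}$. If $X_i$ is a parallel composition, its clean child is executed by $T$, and its join is executed by a stint that finishes one of its children. Thus the second interval meets only $T$ and $T'$. ∎

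## 4 The Lower Bound Analysis

### 4.1 Words That Contain All Renamings

**Lemma 4.1.** *Let $W$ be an alphabet of $q\ge2$ letters, let $n\ge q$ be a power of two, and let $d\in W^n$. If a word $c$ satisfies $\pi(d)\preceq c$ for every permutation $\pi$ of $W$, then*
$$|c|>\frac{qn}{300\log n}.$$

The idea is as follows. Near a typical position of $d$, there are $\Omega(\log n)$ different letters that are each frequent at some scale. An embedding must send all of them to letters that are frequent near one position of $c$. For a random renaming this is too unlikely, even after trying every position. We select the scales by a dyadic stopping rule of the kind used by Calderón and Zygmund [4].

*Proof.* Put $N=|c|$, $g=N/n$, $r=3\log n$ and $R=4r$. Suppose, for a contradiction, that $g\le q/(300\log n)$. Then
$$4gR\le0.16\,q\qquad\text{and}\qquad nN<n^3=2^r. \tag{1}$$

The *dyadic intervals* are $[1,n]$ and the intervals obtained from it by repeated halving. A letter $x$ is *heavy* in a dyadic interval $J$ if it occupies at least $|J|/R$ of the positions $J$ of $d$.

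No letter is heavy in $[1,n]$. Otherwise each of the $q$ letters would occur at least $n/R$ times in $c$, giving $g\ge q/R$, contrary to (1).

Call $(x,J)$ a *critical pair* if $J$ is a maximal dyadic interval in which $x$ is heavy. We say that this pair *covers* the positions in $J$. Critical pairs have three properties.

- **(a)** If $(x,J)$ is critical, then $x$ occurs fewer than $2|J|/R$ times in $J$, since $x$ is not heavy in the parent of $J$.
- **(b)** Each position $i$ is covered by a critical pair with letter $d_i$, since $d_i$ is heavy in $\{i\}$.
- **(c)** Different critical pairs covering the same position have different letters, by maximality.

Call a position *rich* if it is covered by at least $r$ critical pairs, and *poor* otherwise.

**Step 1: at least $n/2$ positions are rich.** Let $\mathcal P$ be the set of critical pairs that cover some poor position. We claim that every position $i$ is covered by fewer than $r$ pairs of $\mathcal P$. Indeed, the intervals of these pairs are nested. If there are any, the smallest contains a poor position, and all of them cover that position. Hence
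$$\sum_{(x,J)\in\mathcal P}|J|\le rn .$$
By (b), each poor position is an occurrence of $x$ in $J$ for some $(x,J)\in\mathcal P$. By (a), the number of poor positions is at most $2rn/R=n/2$.

**Step 2: every permutation satisfies one of a few constraints.** For $t\in[1,N]$ and a dyadic interval $J$, consider the positions of $c$ within distance $2g|J|-1$ of $t$. Let $Y(t,J)$ be the set of letters that occur at least $|J|/R$ times in these positions. There are at most $4g|J|$ such positions, so by (1),
$$|Y(t,J)|\le4gR\le0.16\,q .$$

For each rich position $i$, fix $r$ critical pairs $(x_1,J_1),\dots,(x_r,J_r)$ that cover it, and define
$$E_{i,t}=\{\pi:\ \pi(x_\ell)\in Y(t,J_\ell)\text{ for all }1\le \ell\le r\}.$$
We claim that every permutation $\pi$ belongs to some $E_{i,t}$.

Let $f(1)<\dots<f(n)$ be the positions of an occurrence of $\pi(d)$ in $c$, and put $f(0)=0$. Call a dyadic interval $J=[j,j']$ *stretched* if
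$$f(j')-f(j-1)>2g|J| .$$
The maximal stretched intervals are disjoint, so their values $f(j')-f(j-1)$ sum to at most $N=gn$. They therefore contain fewer than $n/2$ positions in total.

By Step 1, some rich position $i$ lies in no stretched interval. Put $t=f(i)$. For each pair $(x_\ell,J_\ell)$ fixed for $i$, all of $f(J_\ell)$ lies within distance $2g|J_\ell|-1$ of $t$. At least $|J_\ell|/R$ of these positions hold $\pi(x_\ell)$. Thus $\pi\in E_{i,t}$, as claimed.

**Step 3: counting.** By (c), the letters $x_1,\dots,x_r$ are distinct. In particular $r\le q$. For a uniformly random permutation $\pi$,
$$\Pr[\pi\in E_{i,t}]\ \le\ \frac{(0.16\,q)^r}{q(q-1)\cdots(q-r+1)}\ \le\ (0.16\,e)^r\ <\ 2^{-r}.$$
Here we used $q(q-1)\cdots(q-r+1)\ge(q!)^{r/q}\ge(q/e)^r$. By (1) there are fewer than $2^r$ sets $E_{i,t}$, so they cannot contain all permutations. This contradicts Step 2. ∎

### 4.2 Inserting Requests to Remove Misses

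Fix a standard policy $A$. Let $A(u\mid h)$ be the number of misses it incurs on $u$ after serving $h$. For a power of two $n>k$, put
$$L(n)=\left\lceil\frac{(k+1)\,n}{300\log n}\right\rceil .$$

**Lemma 4.2.** *Let $h$ be a request sequence, and let $W$ be a set of $k+1$ blocks that do not occur in $h$. Let $w$ be a word over $W$ such that, after $hw$, the cache holds $k$ blocks of $W$. Then for every word $c$ over $W$ of length $L(n)$ there is a word $\sigma$ over $W$ with $c\preceq\sigma$ and*
$$n\ \le\ A(\sigma\mid h)\ \le\ A(w\mid h)+n+1 .$$

*Proof.* We first define words $z_0,\dots,z_n$ that do not depend on $c$. Let $z_0=w$. Given $z_{j-1}$, let $d_j$ be the unique block of $W$ that is absent after $hz_{j-1}$. Let $s_j$ consist of $L(n)$ copies of a list of $W\setminus\{d_j\}$, and set
$$z_j=z_{j-1}\,s_j\,d_j .$$
Since $A$ is demand-paging, all requests in $s_j$ are hits. The request to $d_j$ is a miss, after which the cache again holds $k$ blocks of $W$. Thus $A(z_n\mid h)=A(w\mid h)+n$.

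Let $c'$ be $c$ without its last letter. Then $|c'|\le(k+1)n/(300\log n)$. By Lemma 4.1 there is a permutation $\pi$ of $W$ with
$$\pi(d_1\cdots d_n)\not\preceq c' .$$
Extend $\pi$ by the identity outside $W$. It fixes $h$, and $A$ is address-oblivious, so
$$A(\pi(z_n)\mid h)=A(w\mid h)+n .$$

Now match $\pi(d_1),\pi(d_2),\dots$ greedily in $c'$. The matching fails at some index $m\le n$, and this gives a factorization
$$c'=c_1\,\pi(d_1)\,c_2\,\pi(d_2)\cdots\pi(d_{m-1})\,c_m$$
in which $c_j$ does not contain $\pi(d_j)$. Each $c_j$ is a word over $W\setminus\{\pi(d_j)\}$ of length at most $L(n)$. Hence $c_j\preceq\pi(s_j)$, and so $c'\preceq\pi(z_n)$.

Let $\sigma$ be $\pi(z_n)$ followed by the last letter of $c$. This adds at most one miss. ∎

### 4.3 Proofs of Theorems 2.1 and 2.2

*Proof of Theorem 2.1.* Let $w$ be a sequence of $k$ requests that fills the empty cache. Let $W$ consist of its blocks and one more. Starting from an empty cache, form a word $c$ of length $L(n)$ by always requesting a block of $W$ that $A$ does not hold. Every request of $c$ is a miss.

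Lemma 4.2, with $h$ empty, gives a word $\sigma\succeq c$ whose cost lies between $n$ and $k+n+1\le2n$. By Lemma 3.1 there is a computation with sequential request sequence $\sigma$, and an execution with one steal in which one processor requests exactly $c$. Therefore $n\le Q\le 2n$ and
$$C\ \ge\ L(n)\ \ge\ \frac{k}{600\log n}\cdot Q .$$

For the second statement, let $n$ be the least power of two greater than $\beta$. Then $k<n\le2\beta$ and $\beta<Q$. The assumed guarantee gives $C\le(\rho+1)Q$, and the bound on $\rho$ follows. ∎

*Proof of Theorem 2.2.* Let $n$ be the least power of two greater than $\lambda$. Take any number $m$ of disjoint sets $W_1,\dots,W_m$, each of $k+1$ blocks. Choose words $c^{(i)}$ over $W_i$, each of length $L(n)$, so that $A$ misses on every request of $c^{(1)}\cdots c^{(m)}$.

We construct words $\sigma^{(i)}\succeq c^{(i)}$ over $W_i$ in order. Let $h=\sigma^{(1)}\cdots\sigma^{(i-1)}$, and let $w$ consist of $\lambda+1$ passes over $k$ fixed blocks of $W_i$. Since $A(w\mid h)\le\lambda$, one of the passes has no miss. From then until the end of $w$, the cache holds exactly those $k$ blocks. Lemma 4.2 now gives $\sigma^{(i)}$, with cost between $n$ and $\lambda+n+1\le2n$.

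Apply Lemma 3.1 to $c^{(1)}\cdots c^{(m)}\preceq\sigma^{(1)}\cdots\sigma^{(m)}$. With one steal we obtain $mn\le Q\le2mn$ and $C\ge mL(n)$. Since $n\le2\lambda$ and $m$ is arbitrary, the theorem follows. ∎

## 5 The LRU Analysis

We now prove Theorem 2.3.

### 5.1 The Upper Bound

If $S=0$ then $C=Q$. Otherwise, fix an interval $I$ from Lemma 3.3 and one address class, and consider only requests to that class. Call the $a$-block cache that serves this class in the sequential execution the *reference cache*. Let $Q'$ be its number of misses in $I$. A *stay* of a block is a period from its loading into the reference cache to its next eviction, if any.

Color the requests in $I$ by their stints, using at most two colors. Suppose that request $t$, to block $y$, is a miss in the parallel execution. There are two cases.

**Case 1: $t$ is the first request of its color in $I$ to $y$ during the current stay of $y$.** At most $Q'+a$ stays meet $I$. So there are at most $2(Q'+a)$ misses of this kind.

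**Case 2: there is an earlier such request.** Let $s$ be the latest one. Between $s$ and $t$, the processor makes exactly the requests of this color that lie between them in $I$. Since $t$ is an LRU miss, these requests involve at least $a$ blocks other than $y$.

The reference cache keeps $y$ throughout, so it cannot keep all of these blocks. Hence, at some sequential miss $t^*$ between $s$ and $t$, it evicts a block $x$ that was requested after $s$. At that moment $y$ has been used more recently than $x$. So the last request to $y$ before $t^*$ comes after $s$, and by the choice of $s$ it has the *other* color.

We charge $t$ to the pair $(t^*,y)$. This pair determines $t$. Its color is opposite to that of the last request to $y$ before $t^*$, and it is the first request to $y$ of its color after $t^*$. For each $t^*$, the block $y$ is one of the $a-1$ blocks that survive the eviction. So there are at most $(a-1)Q'$ misses of this kind.

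The two cases together give at most $(a+1)Q'+2a$ misses. Summing over the $k/a$ classes and at most $8S$ intervals gives $C\le(a+1)Q+16Sk$.

### 5.2 The Matching Example

Take $a+1$ blocks of one class, and name them by the residues modulo $a+1$. For $0\le i<m$, let
$$u_i=(1-i,\ 2-i,\ \dots,\ a-i),$$
and let $v_i$ be the reverse of $u_i$. Both words omit only the block $-i$. Apply Lemma 3.1 to $u_0,v_0,\dots,u_{m-1},v_{m-1}$.

In the sequential execution, $u_0v_0$ costs $a$ misses. After $v_i$, the least recently used block is $a-i\equiv-(i+1)$. The first request of $u_{i+1}$ misses and evicts this block, which is exactly the one that $u_{i+1}v_{i+1}$ does not use. Thus $Q=a+m-1$.

In the parallel execution, the sequence $u_0u_1\cdots u_{m-1}$ cycles through $a+1$ blocks, so all of its $am$ requests miss. The other processor incurs $a$ misses on $v_0$ and at least one on each later $v_i$. Therefore
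$$C\ \ge\ am+a+m-1\ =\ (a+1)Q-a(a-1).$$
This completes the proof of Theorem 2.3. ∎

## Appendix A. Proof of Theorem 2.4

Part (iii) is the case $a=1$ of Theorem 2.3. For the other parts, call an online policy *$\gamma$-monotone* if
$$A(u'\mid h')\le A(u\mid h)+\gamma\qquad\text{for all }h,\ h'\text{ and }u'\preceq u .$$
For a randomized policy these costs are expectations.

In each interval of Lemma 3.3, each of at most two stints requests a subsequence of the interval's requests, and does so consecutively. Hence a $\gamma$-monotone policy satisfies $C\le2Q+16S\gamma$. It remains to bound $\gamma$.

### A.1 Flush-When-Full

Let $\varphi(u)$ be the least number of contiguous pieces, each with at most $k$ distinct blocks, into which $u$ can be cut. Deleting requests cannot increase $\varphi$.

Suppose that $f$ flushes occur while $u$ is served after $h$. Cutting just before each flush shows that $\varphi(u)\le f+1$. The requests from one flush to the next, inclusive, involve $k+1$ blocks, so every valid partition has a cut among them. These cuts are distinct, and hence $\varphi(u)\ge f$.

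The number of misses lies between $k(f-1)$ and $k(f+1)$. Therefore
$$k(\varphi(u)-2)\ \le\ A(u\mid h)\ \le\ k(\varphi(u)+1).$$
The policy is thus $3k$-monotone, which proves (ii).

### A.2 Random Replacement

The principle that extra accesses do not help a randomized cache is used in timing analysis [12], and the sensitivity of random replacement to perturbations is studied in [14]. We prove the form that we need. Let $V(X,u)$ be the expected number of misses on $u$ when the initial contents are $X$.

**Lemma A.1.** *If $|X|=k$, then $V(X,u)\le V(X,wu)$ for all words $w$ and $u$.*

*Proof.* We use induction on $|u|$. The empty word is trivial. For a given $u$, it suffices to treat a single letter $w=x$ and all full contents $X$, since the letters of a longer $w$ can then be removed from last to first.

Write $u=zv$, where $z$ is a letter. If $x\in X$ or $x=z$, the two costs are equal. If $z\in X$, then $V(X,zv)=V(X,v)\le V(X,xzv)$ by induction.

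Otherwise $x$ and $z$ are distinct and both absent. Let $y,y'$ be a uniformly random pair of distinct blocks of $X$, and put
$$\alpha=\mathbb E\,V(X-y+z,\ v),\qquad \alpha'=\mathbb E\,V(X-y-y'+x+z,\ v).$$
Then
$$V(X,zv)=1+\alpha,\qquad V(X,xzv)=2+\frac{\alpha}{k}+\Bigl(1-\frac1k\Bigr)\alpha' .$$
So it suffices to show that $\alpha\le\alpha'+k/(k-1)$.

Start from $X-y+z$ and request $x,z,x,z,\dots$. Misses continue until a block other than $x$ and $z$ is evicted. This takes $k/(k-1)$ misses in expectation, and the evicted block is uniform in $X-y$. Apply the induction hypothesis to $v$ with the prefix $(xz)^t$, and let $t\to\infty$. This gives the required inequality. ∎

By conditioning on the contents at the point of insertion, we see that inserting a request anywhere cannot lower the expected cost. Thus $V(Y',u')\le V(Y',u)$ whenever $Y'$ is full and $u'\preceq u$.

Next let $Y$ be any other set of $k$ blocks, and make repeated passes over $Y$, starting from $Y'$. While $j$ blocks outside $Y$ remain, each miss evicts one of them with probability $j/k$. So the contents become $Y$ after at most $kH_k$ expected misses, where $H_k=\sum_{j\le k}1/j$. Lemma A.1, with the number of passes tending to infinity, gives
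$$V(Y',u)\le kH_k+V(Y,u).$$

Finally, let $X'$ and $X$ be arbitrary contents, and let $u'\preceq u$. At most $k$ misses occur before a cache is full, so $V(X',u')\le k+V(Y',u)$ for some full $Y'$.

Also, $V(X,u)\ge V(Y,u)$ for some full $Y$. To see this, let $Y$ be the contents when the cache first becomes full while serving $u$ from $X$. It includes every block of $u$ requested up to then. If the cache never fills, let $Y$ be any $k$ blocks that include those of $u$.

Together these inequalities show that random replacement is $(k+kH_k)$-monotone, which proves (i). ∎

## Appendix B. A Limit on Lemma 4.1

Lemma 4.1 loses a factor that grows with $n$, and this loss is the source of the dependence on $\beta$ in Theorem 2.1. We show that some such loss in the lemma is unavoidable. This holds even when adjacent letters of $d$ differ, as they do in Lemma 4.2. The construction is suggested by the theory of loosely Bernoulli processes [13].

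**Proposition B.1.** *For every $q\ge2$ there is a word $d$ over $q$ letters, with no two adjacent letters equal and with $q\le|d|\le2^{O(q^4\log^2q)}$, such that some word of length at most $4|d|$ contains every renaming of $d$.*

*Proof.* Let $\operatorname{dist}$ denote insertion–deletion distance, and let $m=\binom q2$. For a word $w$ and a transposition $x$ of the alphabet, define
$$\delta_w(x)=\frac{\operatorname{dist}(w,x(w))}{|w|},\qquad \Delta(w)=\sum_x\delta_w(x)\le2m .$$

Choose a transposition $s$ that maximizes $\delta_w$, and let $w'=(w\,s(w))^T$ for an integer $T$ fixed below. Shifting by one copy of $w$ shows that $\delta_{w'}(s)\le1/T$. For $x\ne s$, aligning corresponding copies gives
$$\delta_{w'}(x)\le\tfrac12\bigl(\delta_w(x)+\delta_w(sxs)\bigr).$$
The map $x\mapsto sxs$ permutes the transpositions other than $s$. Hence
$$\Delta(w')\le(1-1/m)\,\Delta(w)+1/T .$$

Put $\varepsilon=1/(q\cdot q!)$ and $T=\lceil2m/\varepsilon\rceil$. Start from a word of two distinct letters, and apply this step $t=\lceil m\ln(4m/\varepsilon)\rceil$ times. The resulting word $w$ satisfies
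$$\Delta(w)\le2me^{-t/m}+m/T\le\varepsilon,\qquad |w|=2(2T)^t=2^{O(q^4\log^2q)} .$$

Every permutation $\pi$ is a product of at most $q$ transpositions, and renaming preserves distance. So $\operatorname{dist}(w,\pi(w))\le q\varepsilon|w|=|w|/q!$. For each $\pi$, insert into $w$ the letters of $\pi(w)$ left unmatched by an optimal alignment. The result has length at most $2|w|$ and contains every renaming of $w$.

Finally, let $d$ be obtained from $w$ by contracting each run of equal letters to one letter. Since $w$ is a concatenation of pairs of distinct letters, $|d|\ge|w|/2\ge q$. Since $d\preceq w$, the same word contains every renaming of $d$. ∎
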